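# TYPED FEATURE STRUCTURE SATISFIABILITY HAS NO COMPLEXITY DICHOTOMY UNLESS P = NP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each finite signature poses the problem of deciding whether a typed feature structure, possibly cyclic, is satisfiable under King's semantics. I show that these problems are, up to polynomial-time Turing equivalence, exactly the problems of solving part of a constraint network under boundary conditions, where the network comes from an arbitrary polynomial-time family over a finite domain. Consequently, if P ≠ NP then some signatures are neither tractable nor NP-complete, and no algorithm recognises the tractable signatures. Two attributes suffice, even under Carpenter's conditions on signatures.

## 1. INTRODUCTION

A grammar fixes one signature, and a parser then tests many feature structures against it. [King 1994] shows that a feature structure over a finite signature is satisfiable iff its types can be resolved to species in a way that respects appropriateness. Type resolution is NP-complete in general (see [Carpenter and King 1995] and [Penn 2001]), yet [Gerdemann and King 1994] report that it causes little trouble in a large grammar. So one would like to know what it can cost over a fixed signature, and how to recognise the signatures over which it is cheap.

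There is good reason to expect a simple answer. Type resolution is constraint satisfaction over a fixed finite domain with fixed relations. When all instances are admitted, each such problem is in P or NP-complete, according to a decidable criterion ([Bulatov 2017], [Zhuk 2020]). The dichotomy survives when instances are required to map homomorphically to a second finite structure, or to omit the homomorphic images of finitely many structures (see [Guzmán-Pro and Martin 2025]). It fails for stronger formalisms, such as the extensions of monotone monadic SNP in [Feder and Vardi 1998], and for infinite domains or specially constructed classes of instances ([Bodirsky and Grohe 2008]). But the shape of a feature structure is restricted only in that it has a root, and each attribute has at most one value at each state.

In this paper, I show that this restriction destroys the dichotomy. I characterise the satisfiability problems of all finite signatures up to polynomial-time Turing equivalence (theorem 22). I deduce that, if P ≠ NP, infinitely many inequivalent ones lie strictly between P and the NP-complete problems (theorem 23), and tractability is undecidable (theorem 25). Feature structures may be cyclic, as in King's definition, and my constructions depend on this.

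I borrow the computation tableau from [Cook 1971], its use against dichotomies from [Feder and Vardi 1998], and delayed diagonalisation from [Ladner 1975]. These tools do not suffice, because a feature structure may put any species on any state. It can therefore forge any signal that says that a computation has been checked. The main work is to build variables that lose their freedom to vary as soon as any part of them is forged.

## 2. SIGNATURES AND BOUNDARY PROBLEMS

I recall the finite case of King's definitions, leaving the stock of states implicit. I write $[n]$ for $\{1,\ldots,n\}$.

**Definition 1.** $\Sigma$ is a *finite signature* iff $\Sigma=\langle\mathfrak T,\preceq,\mathfrak S,\mathfrak A,\mathfrak F\rangle$, where

- $\langle\mathfrak T,\preceq\rangle$ is a finite nonempty partial order of *types*,
- $\mathfrak S$ is the set of maximal types, called *species*,
- $\mathfrak A$ is a finite set of *attributes*, and
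- $\mathfrak F$ is a partial function from $\mathfrak T\times\mathfrak A$ to $\mathfrak T$ such that, if $\mathfrak F(\tau,\alpha)$ is defined and $\tau\preceq\tau'$, then $\mathfrak F(\tau',\alpha)$ is defined and $\mathfrak F(\tau,\alpha)\preceq\mathfrak F(\tau',\alpha)$.

I call $\Sigma$ *standard* iff it also meets the following conditions from [Carpenter 1992]. There is a least type. Any two types with an upper bound have a least upper bound. For each $\alpha$, there is a least $\tau$ such that $\mathfrak F(\tau,\alpha)$ is defined.

**Definition 2.** A *frame* is a finite set $Q$ of *states* with a partial function $\delta$ from $Q\times\mathfrak A$ to $Q$. A *typed frame* also has a function $\theta:Q\to\mathfrak T$. A *feature structure* is a typed frame with a *root* from which each state is reachable. A function $\rho:Q\to\mathfrak S$ is a *resolvant* of a typed frame iff

- $\theta(v)\preceq\rho(v)$ for each state $v$, and
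- whenever $\delta(v,\alpha)=w$, $\mathfrak F(\rho(v),\alpha)$ is defined and $\mathfrak F(\rho(v),\alpha)\preceq\rho(w)$.

I write $v\alpha$ for $\delta(v,\alpha)$, speak of an *edge* from $v$ to $v\alpha$, and extend the notation to paths. An equation between such expressions asserts that both sides are defined.

In a finite signature each type lies below a species, so the signature is rational in King's sense. By theorem 24 of [King 1994], a feature structure is then satisfiable iff it has a resolvant. I write $\mathrm{SAT}(\Sigma)$ for the problem of deciding this. It is in NP, and I call $\Sigma$ *tractable* iff it is in P. All reductions are polynomial-time Turing reductions, and two problems are *equivalent* iff each reduces to the other.

**Definition 3.** Let $D$ be a finite nonempty set. A *network* of order $n\ge0$ over $D$ is a matrix $(R_{ij})_{i,j\in[n]}$ of binary relations on $D$ in which $R_{ji}$ is the converse of $R_{ij}$. $X$ is a *family* iff $X$ is a polynomial-time computable function from binary strings, called *names*, to networks over one fixed $D$.

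**Definition 4.** $\langle z,U,p\rangle$ is a *query* to $X$ iff $X(z)=(R_{ij})$ has order $n$, $U\subseteq[n]$, and $p$ is a partial function from $U\times([n]\setminus U)$ to $D$. A function $x:U\to D$ is a *solution* iff

- $\langle x(i),x(j)\rangle\in R_{ij}$ for all $i,j\in U$, and
- $\langle x(i),p(i,j)\rangle\in R_{ij}$ whenever $p(i,j)$ is defined.

The *boundary problem* $\mathrm{BND}(X)$ is to decide whether a query has a solution.

Thus a query cuts out part of a network and puts constants on some of the severed constraints. For example, take any polynomial-time recognisable class of graphs that is closed under induced subgraphs. List 3-colouring on that class is equivalent to a boundary problem, since boundary values merely shorten the lists.

## 3. CYCLIC PRINCIPLES

Appropriateness cannot demand a reentrancy (see [Gerdemann and King 1994]). However, it can react to a cyclic one. In this section, I compile conditions on cyclic configurations into a signature.

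A *homomorphism* between frames is a function $\eta$ on states such that $\eta(v\alpha)=\eta(v)\alpha$ whenever $v\alpha$ is defined. A *marking* of a frame is a function from its states to a set of *marks*.

**Definition 5.** A *theory* $\Pi$ consists of a finite set of attributes, a finite nonempty set $Y$ of marks, and finitely many *principles* $\langle P,\Omega\rangle$. Here $P$ is a strongly connected frame with at least one edge, and $\Omega$ is a set of markings of $P$. A marking $y$ of a frame $G$ *obeys* $\Pi$ iff $y\circ\eta\in\Omega$ for each principle $\langle P,\Omega\rangle$ and each homomorphism $\eta:P\to G$.

I write $\mathrm{EXT}(\Pi)$ for the following problem: given a frame in which some states are *pinned* to marks, decide whether the pins extend to a marking that obeys $\Pi$. I write $\mathrm{EXT}^\circ(\Pi)$ for its restriction to strongly connected frames.

I now construct a signature $\Sigma_\Pi$. For each principle $\langle P,\Omega\rangle$, fix a closed walk $p_0,\ldots,p_\ell=p_0$ that traverses every edge of $P$, with $p_{m+1}=p_m\alpha_m$. A *return* is a pair $(g,h)$ with $0\le g<h\le\ell$ and $p_g=p_h$. If $v_0,\ldots,v_\ell$ is a walk with the same attributes in another frame, then $p_m\mapsto v_m$ is a well-defined homomorphism iff $v_g=v_h$ for each return $(g,h)$.

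A *message* of the principle is a tuple $\langle y_0,\ldots,y_{\ell-1};e\rangle$ in which the $y_m$ are marks and either

- $e$ is a return, called the *excuse* of the message, or
- $e=*$, and some $y\in\Omega$ has $y(p_m)=y_m$ for each $m<\ell$.

Messages exist, since $(0,\ell)$ is a return.

The principle has a *main probe* with range $(0,\ell)$ and, in addition, a *side probe* with range $(g,h)$ for each return $(g,h)$. A probe with range $(g,h)$ has its own *slots*, numbered $g,\ldots,h-1$. Slot $m$ has attribute $\alpha_m$. The *next* slot after slot $m$ is slot $m+1$, except that the next after the last is the first.

There are four *colours*, three *cold* and one *hot*. Colour $c'$ *may follow* colour $c$ at a slot iff

- $c'$ is hot, or
- both are cold, the slot is not last, and $c'=c$, or
- both are cold, the slot is last, and $c'\ne c$.

A *record* consists of a mark and, for each slot of each principle, a colour and a message of that principle. It must meet two conditions for each principle.

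- **(S1)** If main slot $m$ is hot and has message $\langle y_0,\ldots,y_{\ell-1};e\rangle$, then the mark is $y_m$.
- **(S2)** If main slot $g$ and the first slot of side probe $(g,h)$ are both hot, then they have the same message, and that message does not have excuse $(g,h)$.

A *box* optionally specifies a mark, and for each slot optionally specifies a message together with a set of permitted colours. At an unspecified slot, all colours are permitted. Thus *a box cannot restrict the colour of a slot without fixing its message*. I write $|\beta|$ for the set of records that comply with box $\beta$. These sets include the set of all records and each singleton, and are closed under nonempty intersection.

For a record $\sigma$, let $N_\alpha(\sigma)$ be the set of records $\sigma'$ such that, for each slot $s$ with attribute $\alpha$ and next slot $s'$,

- the message of $\sigma'$ at $s'$ is that of $\sigma$ at $s$, and
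- the colour of $\sigma'$ at $s'$ may follow that of $\sigma$ at $s$.

This set has the form $|\beta|$. Let $S_\alpha=\{\sigma\mid N_\alpha(\sigma)\neq\emptyset\}$. It is nonempty, since it contains each record whose colours are all cold.

The types of $\Sigma_\Pi$ are the nonempty sets
$$|\beta|\cap\bigcap_{\alpha\in\mathfrak A'}S_\alpha\qquad(\mathfrak A'\subseteq\mathfrak A),$$
ordered by reverse inclusion. The species are the singletons, which I identify with records. $\mathfrak F(\tau,\alpha)$ is defined iff $\tau\subseteq S_\alpha$, and is then the intersection of all types that include $\bigcup_{\sigma\in\tau}N_\alpha(\sigma)$.

This is a standard finite signature: the set of all records is the least type, least upper bounds are intersections, and $S_\alpha$ introduces $\alpha$. Since $\mathfrak F(\sigma,\alpha)=N_\alpha(\sigma)$ for $\sigma\in S_\alpha$, a resolvant is a function $\rho$ with $\rho(v)\in\theta(v)$ at each state and $\rho(v\alpha)\in N_\alpha(\rho(v))$ along each edge.

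Consider a frame with a box at each state, regarded as a typed frame. A *token* is a pair $\langle v,s\rangle$ of a state and a slot. If $s$ has attribute $\alpha$ and next slot $s'$, and $v\alpha$ is defined, then the token has *successor* $\langle v\alpha,s'\rangle$. A *thread* is a weakly connected component of the successor graph. It belongs to one probe and contains at most one cycle, and a resolvant gives all its tokens the same message. A thread is *specified* iff a box specifies a message at one of its tokens. A cycle is *short* iff exactly one of its tokens has a last slot.

A *colouring* of a set of tokens gives each a permitted colour, such that within the set the colour of a successor may follow that of its predecessor.

**Definition 6.** Let $\mathrm{Anc}(t)$ be the set of tokens from which token $t$ is reachable, including $t$. Then $t$ is *forced* iff $\mathrm{Anc}(t)$ has no colouring with cold colours alone.

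**Lemma 7.**

1. *The forced tokens are computable in polynomial time, and are hot in each colouring of all the tokens.*
2. *If each forced token permits the hot colour, then some colouring of all the tokens makes exactly the forced tokens hot.*
3. *Each token on a short cycle is forced. In an unspecified thread, no other token is forced.*

**Proof.** (1) $\mathrm{Anc}(t)$ contains at most one cycle, so dynamic programming decides whether it has a cold colouring. If $t$ is cold in a colouring of all the tokens, then so is all of $\mathrm{Anc}(t)$.

(2) Each predecessor of an unforced token is unforced. A token has at most one successor, so each weak component of the unforced tokens has a member $t$ reachable from all its members. The component is then $\mathrm{Anc}(t)$, and so has a cold colouring. Combine these colourings and make the remaining tokens hot.

(3) On a short cycle, a cold colour would have to change exactly once, which is impossible. Now let $t$ lie in an unspecified thread, but not on a short cycle. If $t$ lies on no cycle then $\mathrm{Anc}(t)$ is a tree, which can be coloured cold backwards from $t$. Otherwise the last slots divide the cycle into at least two stretches. Three cold colours suffice to colour consecutive stretches differently, and this colouring extends backwards to $\mathrm{Anc}(t)$. ∎

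**Lemma 8.** *The marks of a resolvant obey $\Pi$.*

**Proof.** Let $\langle P,\Omega\rangle$ be a principle, $\eta$ a homomorphism from $P$, and $v_m=\eta(p_m)$. For each probe of the principle, the tokens that pair $v_m$ with slot $m$ form a short cycle, and so are hot. Let $\langle y_0,\ldots,y_{\ell-1};e\rangle$ be the message on the main cycle. (S2) excludes every excuse, so $e=*$. By (S1), $v_m$ has mark $y_m$. Hence the marking induced on $P$ lies in $\Omega$. ∎

**Proposition 9.** *$\mathrm{EXT}^\circ(\Pi)$ reduces to $\mathrm{SAT}(\Sigma_\Pi)$, and $\mathrm{SAT}(\Sigma_\Pi)$ reduces to $\mathrm{EXT}(\Pi)$.*

**Proof.** I give the second reduction first. If a state has type $|\beta|\cap\bigcap_{\alpha\in\mathfrak A'}S_\alpha$, give it the box $\beta$. For each $\alpha\in\mathfrak A'$ that it lacks, add an $\alpha$-edge to a new state whose box specifies nothing. This does not affect the existence of a resolvant.

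A *meeting* is a pair of forced tokens at one state, whose slots are a main slot $g$ and the first slot of a side probe $(g,h)$ of the same principle. A main thread is *settled* iff it is specified or has a meeting with a specified side thread. Proceed as follows.

1. Reject if a forced token does not permit the hot colour, or if two different messages are specified on one thread.
2. Give each settled thread its own specified message, if any, and the message of each specified side thread that it meets. Reject if these differ. Reject also if its message has excuse $(g,h)$ and it meets a thread of side probe $(g,h)$.
3. Pin each state to the mark that its box specifies, if any. For each settled thread, with message $\langle y_0,\ldots,y_{\ell-1};e\rangle$, and each forced token on it, with state $v$ and slot $m$, pin $v$ to $y_m$. Reject if a state receives two different pins.
4. Accept iff the pins extend to a marking that obeys $\Pi$.

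If there is a resolvant then the procedure accepts, by lemma 7(1), (S1), (S2) and lemma 8.

Conversely, suppose that it accepts, with marking $y$. Use the marks $y$ and the colouring of lemma 7(2). The specified and the settled threads already have messages, and I must choose the rest.

Consider an unsettled main thread. If it has no forced token, give it any message. Otherwise, by lemma 7(3), its forced tokens form a short cycle through states $v_0,\ldots,v_\ell=v_0$. Give it the message $\langle y(v_0),\ldots,y(v_{\ell-1});e\rangle$, with $e$ chosen as follows.

- If $v_g=v_h$ for each return $(g,h)$, put $e=*$. This is a message, since $p_m\mapsto v_m$ is a homomorphism and $y$ obeys $\Pi$.
- Otherwise let $e$ be a return $(g,h)$ with $v_g\ne v_h$. The main thread meets no thread of side probe $(g,h)$. For that side thread would be unspecified, so its forced token at $v_g$ would lie on a short cycle, which would give $v_g=v_h$.

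An unspecified side thread has at most one forced token with a first slot, and so takes part in at most one meeting. Give it the message of the main thread that it meets, or any message if it meets none.

Only forced tokens are hot, so (S1) and (S2) hold at every state. The resulting records comply with the boxes. Messages are constant along threads, and colours follow one another as required. So the records form a resolvant.

For the first reduction, take a strongly connected frame with pins, choose any root, and give each state the box that specifies only its pin, if it has one. No thread is specified, so the procedure reaches step 4 with exactly the given pins. Hence the feature structure has a resolvant iff those pins extend. ∎

**Lemma 10.** *From a theory $\Pi$ one can compute a theory $\Pi^\flat$ with two attributes such that $\mathrm{EXT}^\circ(\Pi)$ reduces to $\mathrm{EXT}^\circ(\Pi^\flat)$, and $\mathrm{EXT}(\Pi^\flat)$ reduces to $\mathrm{EXT}(\Pi)$.*

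**Proof.** Let the old attributes be $\gamma_1,\ldots,\gamma_m$ and the new ones $a,b$. Given an old frame $G$, form $G^\flat$ as follows. At each state $v$ with outgoing edges, let $r$ be greatest such that $v\gamma_r$ is defined. Replace those edges by a chain of new states $va,\ldots,va^r$, with $va^ib=v\gamma_i$ whenever the latter was defined. This preserves strong connectivity. Given a new frame $H$, form $H^\sharp$ on the same states by putting $v\gamma_i=va^ib$ whenever the latter is defined.

Replace each principle $\langle P,\Omega\rangle$ by $P^\flat$ together with the markings whose restrictions to $P$ lie in $\Omega$. Restriction is a bijection from the homomorphisms $P^\flat\to H$ to the homomorphisms $P\to H^\sharp$. So a marking obeys $\Pi^\flat$ on $H$ iff it obeys $\Pi$ on $H^\sharp$, which gives the second reduction.

In $(G^\flat)^\sharp$, each edge ends at an old state, and the old states carry exactly the edges of $G$. Each state of $P$ has an incoming edge, so the homomorphisms from $P$ to $(G^\flat)^\sharp$ are just those to $G$. Thus $G\mapsto G^\flat$, with the same pins, gives the first reduction. ∎

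## 4. SHEETS

Principles can check a computation, but pins can forge the verdict. So I represent each variable of a network by a whole computation tableau, all of whose states carry the value of the variable. One pin anywhere then turns the variable into a constant. I arrange the tableaux as the planes of a cube, so that unpinned variables cannot be reassembled into a network outside the family.

Throughout this section, $X$ is a family over $D$. The four *directions* are $\mathsf l,\mathsf r,\mathsf u,\mathsf d$ (left, right, up and down), and $\bar x$ is the opposite of direction $x$. Position $(j,k)$ of an array is in column $j$ from the left and row $k$ from the bottom.

**Definition 11.** A *tile system* is a finite set of *tiles*, each with a set of directions called its *borders*, together with relations "$\mu$ *fits* $\lambda$ in direction $x$". If $\mu$ fits $\lambda$ in direction $x$, then

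- $\lambda$ fits $\mu$ in direction $\bar x$,
- $x$ is not a border of $\lambda$, and
- $\lambda$ and $\mu$ have the same borders perpendicular to $x$.

Each tile also has a symbol $\mathrm{code}\in\{0,1,\#\}$, truth values $\mathrm{own}$ and $\mathrm{diag}$, and a relation $\mathrm{rel}\subseteq D^2$.

A *picture* is a nonempty rectangular array of tiles in which adjacent tiles fit, and the borders of each tile are exactly the sides of the array on which it lies. Let $X(z)=(R_{ij})$ have order $n$, and let $i\in[n]$. A picture *displays* $\langle z,i\rangle$ iff it is an $N\times N$ square with $N>|z|$ and $N\ge n$, and at each position $(j,k)$,

- $\mathrm{code}$ is the $k$th symbol of $z\#\#\cdots$,
- $\mathrm{own}$ holds iff $k=i$,
- $\mathrm{diag}$ holds iff $k=j$, and
- $\mathrm{rel}$ is $R_{ij}$ if $k=1$ and $j\le n$, and is $D^2$ otherwise.

**Lemma 12.** *From a polynomially clocked machine for $X$ one can compute a tile system such that*

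1. *each picture displays a unique pair $\langle z,i\rangle$, and*
2. *from $z$ one can compute in polynomial time pictures of one common size that display $\langle z,1\rangle,\ldots,\langle z,n\rangle$, where $n$ is the order of $X(z)$.*

**Proof.** For $i\in[n]$, let $\omega(z,i)$ be the word of length $\max(|z|+1,n)$ whose $j$th letter is the following triple: the $j$th symbol of $z\#\#\cdots$, the truth value of $j=i$, and $R_{ij}$ (or $D^2$ if $j>n$). These words form a polynomial-time language over a finite alphabet. Take a deterministic polynomial-time one-tape machine for this language that starts on the first cell, never moves left of it, and repeats its configuration after halting.

For a nonempty word $\omega$ and $N\ge|\omega|$, pad $\omega$ with blanks and form the $N\times N$ array whose entry at $(j,k)$ holds the sign of $j-k$, the letters $\omega_j$ and $\omega_k$, and the content of tape cell $j$ after $k-1$ steps, with the machine state if the head is there. The head stays within the array. Call the array a *tableau* iff its top row is accepting.

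A rectangular array is a tableau iff it meets the following conditions.

- The sign is zero at the bottom left and top right corners, positive on the rest of the bottom row, negative on the rest of the left column, and constant along rising diagonals. This makes the array square.
- The first letter is constant in columns, the second is constant in rows, and they agree where the sign is zero.
- The first letters of the bottom row form a nonempty word followed by blanks, and that row holds the initial configuration for this word.
- Each higher tape entry follows from the entries immediately and diagonally below it.
- No entry in the top row holds a nonaccepting state.

These are conditions on the $3\times3$ windows centred on the entries, where positions outside the array hold a filler. Let the tiles be the windows that meet the conditions and whose fillers occupy exactly some set of whole sides. Those sides are the borders. Two tiles fit in a direction iff they agree on their overlap when displaced by one step in that direction. The pictures are then exactly the arrays of windows of tableaux.

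Read $\mathrm{code}$ and $\mathrm{own}$ from the letter $\omega_k$ of the central entry, and $\mathrm{diag}$ from its sign. Read $\mathrm{rel}$ from its letter $\omega_j$ if $\mathsf d$ is a border, and put $\mathrm{rel}=D^2$ otherwise. A blank counts as $\langle\#,\text{false},D^2\rangle$. This gives (1). For (2), choose $N$ greater than both the common length of the words $\omega(z,i)$ and the time bound for that length. ∎

I now define a theory $\Pi_X$. Its attributes are the four directions, two further attributes $\mathsf f$ and $\mathsf t$, and the tiles. Put $\bar\alpha=\alpha$ for each attribute that is not a direction. In the intended frame, the states are triples $(i,j,k)$, the directions move $j$ and $k$, $\mathsf f$ exchanges $j$ with $k$, and $\mathsf t$ exchanges $i$ with $j$.

An $\alpha$-edge from $v$ is *reversible* iff $v\alpha\bar\alpha=v$. Its reverse edge is then reversible too. A frame is reversible iff all its edges are, and in such a frame each attribute acts injectively.

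A state $v$ *bears* tile $\lambda$ iff $v\lambda=v$. Two tiles *match* iff they have the same borders among $\mathsf u,\mathsf d$ and the same $\mathrm{code}$, the $\mathrm{own}$ of each equals the $\mathrm{diag}$ of the other, and their relations are converse.

**Definition 13.** A state $v$ of a reversible frame is *good* for $\lambda$ iff $v$ bears $\lambda$ and the following hold, where borders are those of $\lambda$.

- **(G1)** For each direction $x$ that is not a border, $vx$ bears a tile that fits $\lambda$ in direction $x$.
- **(G2)** If neither $\mathsf l$ nor $\mathsf d$ is a border then $v\mathsf{ld}=v\mathsf{dl}$.
- **(G3)** If $\mathsf l$ is not a border then $v\mathsf{lf}=v\mathsf{fd}$. If $\mathsf d$ is not a border then $v\mathsf{df}=v\mathsf{fl}$. If both are borders then $v\mathsf f=v$.
- **(G4)** $v\mathsf t$ is defined. If $\mathsf d$ is not a border then $v\mathsf{dt}=v\mathsf{td}$. If $\mathrm{own}$ and $\mathrm{diag}$ both hold of $\lambda$ then $v\mathsf t=v$.
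- **(G5)** $v\mathsf{ftftft}=v$.

I call the states $vx$ in (G1) the *neighbours* of $v$.

**Definition 14.** A mark of $\Pi_X$ consists of a *value* in $D$ and two bits, *checked* and *live*. On the reversible edges of a frame, $\Pi_X$ requires that

- **(P0)** no state bears two tiles, and if $v$ and $v\mathsf t$ bear tiles then those tiles match,

and, for each state $v$ that is good for a tile $\lambda$, that

- **(P1)** each neighbour of $v$ has the value of $v$, and is live iff $v$ is,
- **(P2)** $v$ is checked if its left neighbour, if any, and its lower neighbour, if any, are checked,
- **(P3)** $v$ is live if $v$ is checked and $\mathsf r$ and $\mathsf u$ are borders of $\lambda$, and
- **(P4)** if $v$ and $v\mathsf t$ are live then their values, in that order, form a pair in $\mathrm{rel}(\lambda)$.

These requirements amount to finitely many principles. Being good for $\lambda$ and violating (P0) are preserved by homomorphisms, and concern only paths of length at most six from $v$. So each is witnessed by a connected reversible frame of bounded size with at least one edge, and such a frame is strongly connected. Take as principles all these witnesses, each with the markings that meet the corresponding requirements at $v$. For (P0), take the empty set of markings.

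A homomorphism from a reversible frame uses only reversible edges, so other edges can be deleted without effect. I call a frame *tidy* iff it is reversible and meets (P0).

**Definition 15.** $A$ is a *sheet* of a tidy frame iff $A$ is a rectangular array of good states whose tiles form a picture, $A[j,k]\mathsf l=A[j-1,k]$ for $j>1$, and $A[j,k]\mathsf d=A[j,k-1]$ for $k>1$.

I write $N_A$ for the side of the picture and $\langle z_A,i_A\rangle$ for the pair that it displays. From any state of a sheet, walking to the borders recovers its position and the whole sheet. So a sheet has no repeated states, and distinct sheets are disjoint. I say that $A$ *touches* $B$ iff some $\mathsf t$-edge leads from $A$ to $B$.

**Lemma 16.**

1. *If $A$ touches $B$ then $N_A=N_B$ and $z_A=z_B$, and the $\mathsf t$-edges from $A$ to $B$ are exactly those given by $A[i_B,k]\mathsf t=B[i_A,k]$ for $k\in[N_A]$.*
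2. *Touching is an equivalence relation.*
3. *If $A$ touches $B$ and $i_A=i_B$ then $A=B$.*

**Proof.** (1) Suppose that $A[j,k]\mathsf t=B[j',k']$. The tiles match, so $k=1$ iff $k'=1$, and $k=N_A$ iff $k'=N_B$. If $k>1$ then (G4) gives $A[j,k-1]\mathsf t=B[j',k'-1]$. If $k<N_A$ then (G4) gives
$$A[j,k+1]\mathsf{td}=B[j',k']=B[j',k'+1]\mathsf d,$$
so $A[j,k+1]\mathsf t=B[j',k'+1]$ by injectivity. Repeating these steps shows that $k=k'$, that $N_A=N_B$, and that $\mathsf t$ maps column $j$ of $A$ onto column $j'$ of $B$ row by row.

The codes in the two columns agree, so $z_A=z_B$. Since $\mathrm{diag}$ holds at $A[j,j]$, $\mathrm{own}$ holds at $B[j',j]$, so $j=i_B$. Symmetrically, $j'=i_A$.

(2) Touching is reflexive by (G4) at $A[i_A,i_A]$, and symmetric by reversibility.

For transitivity, I first show by induction on $j+k$ that $A[j,k]\mathsf f=A[k,j]$. (G3) gives this at $(1,1)$. If $j>1$ then
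$$A[j,k]\mathsf{fd}=A[j-1,k]\mathsf f=A[k,j-1]=A[k,j]\mathsf d,$$
and $\mathsf d$ is injective. The case $k>1$ is symmetric.

Now let $A$ touch both $B$ and $C$. By (1), the path $\mathsf{ftftf}$ leads from $B[i_C,i_A]$ successively to
$$B[i_A,i_C],\quad A[i_B,i_C],\quad A[i_C,i_B],\quad C[i_A,i_B],\quad C[i_B,i_A].$$
By (G5), $C[i_B,i_A]\mathsf t=B[i_C,i_A]$. So $C$ touches $B$.

(3) By (1) and reflexivity, $A[i_A,1]\mathsf t$ lies in both $A$ and $B$. ∎

A *region* of a tidy frame is a connected component of the undirected graph, on all the states, that joins each good state to its neighbours. The conditions that (P1)–(P3) place on bits are definite Horn clauses, each confined to one region. So each region has a least assignment of bits that meets them.

**Lemma 17.** *Each sheet is a region. Under the least assignment of bits, each state of a sheet is live, and no state of any other region is live.*

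**Proof.** A sheet is connected and contains the neighbours of its states. Suppose that a good state $w$ has a neighbour $v=wx$ in the sheet. By (G1), $\bar x$ is not a border of the tile of $v$, so $w=v\bar x$ is in the sheet. Hence the sheet is a region. By (P2) and induction on $j+k$, all its states are checked. By (P3) and (P1), they are all live.

Conversely, suppose that a region has a live state under the least assignment. Then it has a checked good state $v$ with borders $\mathsf r$ and $\mathsf u$. Only (P2) derives that a state is checked. So each checked state is good, and its left and lower neighbours are derived to be checked earlier. Repeated steps to the left neighbour therefore lead from a checked state $w$ to a state with border $\mathsf l$. Call the states so visited, including $w$, the *row* of $w$. By (G1), they have the same borders among $\mathsf u,\mathsf d$.

Suppose that $\mathsf d$ is not a border at $w$. By induction along the row, (G2) gives $w\mathsf l^a\mathsf d=w\mathsf{dl}^a$. By (G1), this state has border $\mathsf l$ iff $w\mathsf l^a$ does. So the row of $w\mathsf d$ has the same length as the row of $w$, and lies directly beneath it.

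Stack the rows of $v,v\mathsf d,v\mathsf{dd},\ldots$ until border $\mathsf d$ appears, as it must by the order of derivation. Adjacent tiles fit by (G1), so no tile has a border that faces another tile. The left column has border $\mathsf l$ and the bottom row has border $\mathsf d$ by construction. The top row and the right column inherit borders $\mathsf u$ and $\mathsf r$ from $v$. So the array is a sheet, and this sheet is the region. ∎

**Proposition 18.** *$\mathrm{BND}(X)$ reduces to $\mathrm{EXT}^\circ(\Pi_X)$, and $\mathrm{EXT}(\Pi_X)$ reduces to $\mathrm{BND}(X)$.*

**Proof.** Again I give the second reduction first. Delete the irreversible edges, and reject unless the frame is tidy. Compute the least assignment of bits that meets (P1)–(P3) and sets each bit that is pinned on. Reject if it sets a bit that is pinned off. Bits occur in (P4) only as premises, so any obedient extension of the pins remains one when its bits are lowered to these. Fix these bits.

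It remains to choose one value for each region so as to meet (P4). A region with a pin has a known value, and I reject if its pins disagree about that value. Check each instance of (P4) whose two states lie in pinned regions, and reject if one fails. By lemma 17, an unpinned region either has no live state, and so is unconstrained, or is a wholly live sheet. Call these sheets *free*.

Each remaining instance of (P4) with true premises involves a state $v$ of a free sheet. If the instance is imposed at $v\mathsf t$, then the tiles of $v$ and $v\mathsf t$ match, so it says the same as the instance imposed at $v$. Hence only the instances imposed at the states $A[j,1]$ matter, where $A$ is free and $j$ is at most the order of $X(z_A)$.

Partition the free sheets by touching. By lemma 16, the members of a class share a name $z$ and have distinct indices $i_A$. Let $U$ be the set of these indices, and let $X(z)=(R_{ij})$ have order $n$. Consider $A$ in the class and $j\in[n]$.

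- If $j\in U$ then $A[j,1]\mathsf t$ lies in the member $B$ with index $j$. So (P4) imposes $R_{i_Aj}$ on the values of $A$ and $B$.
- If $j\notin U$ then $A[j,1]\mathsf t$ lies in no free sheet, since that sheet would be in the class and have index $j$. If this state is live then its region is pinned, and I let $p(i_A,j)$ be its value. Otherwise (P4) imposes nothing, and I leave $p(i_A,j)$ undefined.

The constraints on the class are exactly those of the query $\langle z,U,p\rangle$, and no constraint joins two classes. So accept iff the query of each class has a solution.

For the first reduction, take a query $\langle z,U,p\rangle$. If $U$ is empty, accept. Otherwise compute the $N\times N$ pictures of lemma 12(2), and form the intended frame on $[N]^3$. It is reversible and strongly connected. For $i\in U$, let $(i,j,k)$ bear the tile at position $(j,k)$ of the picture that displays $\langle z,i\rangle$. Let no other state bear a tile. Whenever $p(i,j)$ is defined, pin $(j,i,1)$ to be checked and live, with value $p(i,j)$.

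For $i,j\in U$, the tiles at $(i,j,k)$ and $(j,i,k)$ match by definition 11, so the frame is tidy. The equations in (G2)–(G5) hold in the cube. So the planes $\{i\}\times[N]^2$ with $i\in U$ are free sheets that touch one another, and each other state is a region by itself. On this instance, the procedure above does not reject, and asks just the query $\langle z,U,p\rangle$. Hence the pins extend iff that query has a solution. ∎

## 5. PLANS

Sections 3 and 4 turn each boundary problem into a satisfiability problem. The converse is not immediate, since cutting out part of a feature structure may leave no root. However, I can divide a feature structure into pieces whose copies can be chained together.

Descendants in a tree include the state itself. Species $\sigma$ and $\sigma'$ at the source and target of an $\alpha$-edge *satisfy* the edge iff $\mathfrak F(\sigma,\alpha)$ is defined and $\mathfrak F(\sigma,\alpha)\preceq\sigma'$.

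**Definition 19.** A *plan* is a feature structure, a spanning tree $T$ directed away from its root, and a partition of its states into *pieces*, such that

- each piece has a *top* and a *foot*, the foot is a descendant of the top, and the piece consists of the descendants of the top that are not proper descendants of the foot,
- the top and foot of each piece have the same type, which is a species,
- each edge that leaves a foot is in $T$, and
- $T$, with the given types, has a resolvant.

Plans are recognisable in polynomial time. The root is a top, and the edges of $T$ between pieces are exactly the edges that leave feet. Each of these ends at a top.

**Lemma 20.** *Over a fixed finite signature, one can compute from a feature structure $F$, in polynomial time, a list of plans such that $F$ has a resolvant iff some plan in the list has one.*

**Proof.** Fix a spanning tree $T$ directed away from the root. Suppose that $\rho$ is a resolvant. Take the root as a top, and take as its foot a deepest descendant with the same species under $\rho$. Repeat in the subtree at each child of the foot. Those subtrees lack the species just used, so there are at most
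$$b=1+|\mathfrak A|+\cdots+|\mathfrak A|^{|\mathfrak S|-1}$$
pieces. Change the type of each top, each foot and each target of an edge from a foot to its species under $\rho$. Delete the edges outside $T$ that leave feet. The result is a plan with resolvant $\rho$.

The algorithm tries every choice of at most $b$ tops and feet, and of species for the boundedly many states just mentioned. It keeps a choice iff the species lie above the old types, satisfy the deleted edges, and yield a plan. There are polynomially many choices, and a resolvant of any plan so obtained is a resolvant of $F$. ∎

**Proposition 21.** *For each finite signature $\Sigma$ there is a family $X$ such that $\mathrm{SAT}(\Sigma)$ and $\mathrm{BND}(X)$ are equivalent.*

**Proof.** Put $D=\mathfrak S$. If $z$ does not encode a plan, let $X(z)$ have order 0. Suppose that $z$ encodes a plan with states $[n]$ and tree $T$. Let $L_v$ be the set of species that $v$ takes in resolvants of $T$, which is computable in polynomial time. For $v\ne w$, let $R_{vw}$ contain the pairs in $L_v\times L_w$ that satisfy all edges of the plan between $v$ and $w$, in either direction. Let $R_{vv}$ contain the pairs $\langle\sigma,\sigma\rangle$ with $\sigma\in L_v$ that satisfy all loops at $v$.

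The solutions of $\langle z,[n],\emptyset\rangle$ are the resolvants of the plan. So $\mathrm{SAT}(\Sigma)$ reduces to $\mathrm{BND}(X)$ by lemma 20.

Conversely, take a query $\langle z,U,p\rangle$. Accept if $U$ is empty, and reject if some $p(v,j)\notin L_j$. Otherwise build a typed frame $H$ as follows.

1. For each connected component $K$ of $T$ restricted to $U$, take a copy $T_K$ of the whole typed tree $T$. Identify each member of $K$ with its copy in $T_K$.
2. For each $\langle v,j\rangle$ in the domain of $p$, choose a state $j_v$. If $j$ is adjacent to $v$ in $T$, let $j_v$ be the copy of $j$ in $T_K$, where $v\in K$. Otherwise let it be the copy of $j$ in a further new copy of $T$. Change the type of $j_v$ to $p(v,j)$.
3. Add the edges of the plan outside $T$ that have both ends in $U$. For each $\langle v,j\rangle$ in the domain of $p$, add the edges outside $T$ between $v$ and $j$, with $j_v$ in place of $j$.

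A state outside $K$ is adjacent in $T$ to at most one member of $K$, so the states $j_v$ are distinct. No state receives two copies of one outgoing edge, so $H$ is a frame.

A resolvant of $H$ restricts to a solution of the query. Conversely, a solution together with $p$ assigns species to a connected part of each copy of $T$. These species lie in the sets $L_v$, and satisfy the added edges and the tree edges within those parts. Each remaining branch of a copy is attached to a single assigned state. On that branch, use a resolvant of $T$ that agrees at the attaching state. This gives a resolvant of $H$.

It remains to give $H$ a root. Number the copies of $T$ from 1 to $m$. Each copy of a top or foot still has its original species as its type, since its set $L_v$ is a singleton. Delete all edges that leave copies of feet. For each piece and each $r<m$, identify its foot in copy $r$ with its top in copy $r+1$. For each edge of $T$ from a foot to a top, add one such edge from that foot in copy $m$ to that top in copy 1.

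The result is a frame, because the feet had lost their outgoing edges. The copies of each piece form a chain, so each state is reachable from the root of copy 1. Identified states have the same species as their type. Each deleted or added edge joins states whose types are species that satisfy it, since $T$ has a resolvant. So this feature structure has a resolvant iff $H$ does. ∎

## 6. THE COMPLEXITY OF SATISFIABILITY

I now assemble the characterisation and draw its consequences.

**Theorem 22.** *Up to polynomial-time Turing equivalence, the satisfiability problems of finite signatures are exactly the boundary problems of families. Moreover, from a polynomially clocked machine for a family $X$ one can compute a standard finite signature $\Sigma$ with two attributes such that $\mathrm{SAT}(\Sigma)$ is equivalent to $\mathrm{BND}(X)$.*

**Proof.** Proposition 21 gives one inclusion. For the other, put $\Pi=\Pi_X$ and $\Sigma=\Sigma_{\Pi^\flat}$. All the constructions are effective. By propositions 9 and 18 and lemma 10, each problem in the list
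$$\mathrm{BND}(X),\ \ \mathrm{EXT}^\circ(\Pi),\ \ \mathrm{EXT}^\circ(\Pi^\flat),\ \ \mathrm{SAT}(\Sigma),\ \ \mathrm{EXT}(\Pi^\flat),\ \ \mathrm{EXT}(\Pi),\ \ \mathrm{BND}(X)$$
reduces to the next. ∎

Two attributes are needed unless P = NP. With one attribute, a feature structure is a path with at most one further edge, and dynamic programming decides its satisfiability in polynomial time.

I write $X_3$ for the family over $[3]$ that sends the code of a simple graph to its 3-colouring network, with inequality between adjacent vertices and the full relation elsewhere. Other names receive the network of order 0. $\mathrm{BND}(X_3)$ is NP-hard.

**Theorem 23.** *If a finite signature $\Sigma$ is intractable, then there is an intractable standard finite signature $\Sigma'$ with two attributes such that $\mathrm{SAT}(\Sigma')$ reduces to $\mathrm{SAT}(\Sigma)$, but not conversely. Hence, if P ≠ NP, standard finite signatures with two attributes give infinitely many inequivalent satisfiability problems that are neither in P nor NP-hard.*

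**Proof.** I apply the argument of [Ladner 1975] to a family $X$ with $\mathrm{BND}(X)$ equivalent to $\mathrm{SAT}(\Sigma)$. For a set $E$ of natural numbers, let $X_E(z)$ be $X(z)$ if $|z|\in E$, and the network of order 0 otherwise. Enumerate the polynomially clocked oracle machines as $M_0,M_1,\ldots$, and consider the following requirements.

- Requirement $2e$: with the empty oracle, $M_e$ disagrees with $\mathrm{BND}(X_E)$ on some input.
- Requirement $2e+1$: with oracle $\mathrm{BND}(X_E)$, $M_e$ disagrees with $\mathrm{BND}(X)$ on some input.

Put $E=\{m\mid r(m)\text{ is even}\}$, where $r(0)=0$ and $r$ continues as follows. To find $r(m+1)$, run $m$ steps of an exhaustive search for an input that witnesses requirement $r(m)$. Solve queries by brute force, and abandon the search if it needs a value of $r$ beyond $r(m)$. Put $r(m+1)=r(m)+1$ if a witness is found, and $r(m+1)=r(m)$ otherwise. Then $r(m)$ is computable in time polynomial in $m$. So $X_E$ is a family, and $\mathrm{BND}(X_E)$ reduces to $\mathrm{BND}(X)$.

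Suppose that $r$ is eventually constant. The corresponding requirement then has no witness, since any witness would eventually be found. If the constant is even, then $\mathrm{BND}(X_E)$ is in P and differs from $\mathrm{BND}(X)$ on finitely many queries. If it is odd, then $E$ is finite, so $\mathrm{BND}(X_E)$ is in P, and $\mathrm{BND}(X)$ reduces to it. Both cases make $\Sigma$ tractable. So every requirement is met, and theorem 22 applied to $X_E$ yields $\Sigma'$.

If P ≠ NP then theorem 22 applied to $X_3$ yields an intractable signature. Iterating the first claim gives a strictly descending chain. No problem after the first is NP-hard, since its predecessor is in NP and does not reduce to it. ∎

A stronger hypothesis gives an intermediate signature without diagonalisation.

**Proposition 24.** *There is a standard finite signature with two attributes over which the satisfiability of feature structures of size $m$ is decidable in time $m^{O(\log m)}$, and which is intractable if the exponential time hypothesis holds.*

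**Proof.** Let a name $z$ be the code of a graph with $n$ vertices, followed by padding. Let $X(z)$ be its 3-colouring network if $n\le(\log_2|z|)^2$, and the network of order 0 in all other cases. Brute force solves a query of size $m$ in time $m^{O(\log m)}$, and polynomial-time reductions preserve this bound. If $\mathrm{BND}(X)$ were in P, padding would decide 3-colourability in time $2^{O(\sqrt n)}$. The exponential time hypothesis excludes even time $2^{o(n)}$ for that problem ([Impagliazzo, Paturi and Zane 2001]). Apply theorem 22. ∎

**Theorem 25.** *If P ≠ NP then, among the standard finite signatures with two attributes, neither the tractable ones nor the intractable ones are recursively enumerable.*

**Proof.** Given a Turing machine $M$, define two families. If $M$ halts on the empty input within $|z|$ steps, let $X(z)$ have order 0 and put $X'(z)=X_3(z)$. Otherwise put $X(z)=X_3(z)$ and let $X'(z)$ have order 0.

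If $M$ halts then $\mathrm{BND}(X)$ is in P and $\mathrm{BND}(X')$ is NP-hard. If $M$ does not halt then the reverse holds. By theorem 22, one can compute from $M$ a signature that is intractable iff $M$ does not halt, and another that is tractable iff $M$ does not halt. ∎

A system such as Troll (see [Gerdemann and King 1994]) may spend a long time on a signature during compilation. If P ≠ NP, no amount of such analysis can always tell whether satisfiability over that signature is tractable, and each sound effective test for tractability must miss some tractable signatures. The signatures built here are very large, and their difficulty lies wholly in cycles: no principle applies in an acyclic frame, so the procedure of proposition 9 decides their acyclic feature structures in polynomial time. Thus the results constrain systems that admit cyclic feature structures, as King's semantics does, and make no claim about systems that forbid them.

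## References

[Bodirsky and Grohe 2008] Manuel Bodirsky and Martin Grohe. 'Non-dichotomies in constraint satisfaction complexity'. In *Proceedings of ICALP*. 2008.

[Bulatov 2017] Andrei Bulatov. 'A dichotomy theorem for nonuniform CSPs'. In *Proceedings of FOCS*. 2017.

[Carpenter 1992] Bob Carpenter. *The logic of typed feature structures*. Cambridge University Press. 1992.

[Carpenter and King 1995] Bob Carpenter and Paul John King. 'The complexity of closed world reasoning in constraint-based grammar theories'. Fourth Meeting on the Mathematics of Language. 1995.

[Cook 1971] Stephen Cook. 'The complexity of theorem-proving procedures'. In *Proceedings of STOC*. 1971.

[Feder and Vardi 1998] Tomás Feder and Moshe Vardi. 'The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory'. *SIAM Journal on Computing* 28. 1998.

[Gerdemann and King 1994] Dale Gerdemann and Paul John King. 'The correct and efficient implementation of appropriateness specifications for typed feature structures'. In *Proceedings of COLING*. 1994.

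[Guzmán-Pro and Martin 2025] Santiago Guzmán-Pro and Barnaby Martin. 'Restricted CSPs and F-free digraph algorithmics'. arXiv:2502.17596. 2025.

[Impagliazzo, Paturi and Zane 2001] Russell Impagliazzo, Ramamohan Paturi and Francis Zane. 'Which problems have strongly exponential complexity?' *Journal of Computer and System Sciences* 63. 2001.

[King 1994] Paul John King. 'Typed feature structures as descriptions'. In *Proceedings of COLING*. 1994.

[Ladner 1975] Richard Ladner. 'On the structure of polynomial time reducibility'. *Journal of the ACM* 22. 1975.

[Penn 2001] Gerald Penn. 'Tractability and structural closures in attribute logic type signatures'. In *Proceedings of ACL*. 2001.

[Zhuk 2020] Dmitriy Zhuk. 'A proof of the CSP dichotomy conjecture'. *Journal of the ACM* 67. 2020.
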